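# Sharp Limits of Over-Relaxed Value Iteration Under Real-Spectrum Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-relaxed value iteration, or $\alpha$-value iteration, solves the Bellman equation with $\alpha I$ in place of the generalized Jacobian. For discount factor $\gamma$, it converges globally if $\alpha>\bar\alpha=(1+\gamma)/2$. If the optimal policy is unique and its transition matrix has real positive eigenvalues, it converges locally for every $\alpha>1/2$. We determine how much this assumption enlarges the range of global convergence. For Markov decision processes with $n\ge3$ states, the worst-case threshold is $\bar\alpha-\Theta(\gamma(1-\gamma)\bar\alpha^{\,n})$, with absolute constants. We then impose the spectral assumption on every deterministic policy, allowing ties and any finite number of states. Even with only two policies, the worst asymptotic rate equals the classical sup-norm bound. On this class, plain value iteration has a strictly better worst-case rate than every other linear multistep method with constant scalar coefficients, written in reduced form and initialized arbitrarily.

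## I. INTRODUCTION

Value iteration (VI) is cheap per step but slow when the discount factor is close to one. Numerical linear algebra offers several remedies, including over-relaxation and momentum, whose benefit depends on where the eigenvalues of the system lie. They apply directly to the evaluation of one policy. In a Markov decision process (MDP), however, the greedy policy changes along the iterations, and it is less clear what eigenvalues can guarantee.

Relaxation of VI goes back at least to Kushner and Kleinman [8]. Gargiani, Zanelli, Liao-McPherson, Summers and Lygeros [4] derive it as a semismooth Newton-type method, which they call $\alpha$-VI. They prove global convergence for $\alpha>\bar\alpha=(1+\gamma)/2$, a bound also found in [5]. They obtain a local rate better than that of VI when the Bellman residual is smooth near the solution and the optimal transition matrix has real positive eigenvalues. They also observe convergence below $\bar\alpha$ in experiments. Goyal and Grand-Clément [5] and Akian, Gaubert, Qu and Saadi [1] use spectral assumptions to accelerate policy evaluation with multistep methods. The control problem is studied through joint spectral radii in [5] and [9].

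The standard negative examples do not show whether a real positive spectrum helps. Divergence on a deterministic cycle [5] is caused by eigenvalues that this assumption excludes. The first-order lower bound of [5] applies only while the iteration count is below the number of states, so it says nothing about divergence or asymptotic rates.

We determine how far the global guarantee of [4] can be improved under its spectral assumption, and what remains of its local guarantee without smoothness.

- In Section II-C, we prove that an $n\times n$ stochastic matrix with real nonnegative eigenvalues satisfies $\|P^{k+1}-P^k\|_\infty\le5/3$ once $k\ge n+O(1)$. The number of steps is optimal up to the additive constant.
- In Sections III-A and III-B, we show that the spectral assumption of [4] lowers the worst-case global threshold by $\Theta(\gamma(1-\gamma)\bar\alpha^{\,n})$, uniformly in $\gamma\in(0,1)$ and $n\ge3$.
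- In Section III-C, we construct MDPs with two policies, both with real positive spectrum, on which a given constant-coefficient method behaves as if it faced a nearly worst eigenvalue in the unit disc. In particular, for $\gamma>\sqrt3/2$, the momentum and Nesterov iterations of [5], without safeguards, can diverge on such MDPs even when the optimal policy is unique.

**Notation.** We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, and $\mathbf 1$ for the all-ones vector. Inequalities and minima of vectors are componentwise. Stochastic matrices are row-stochastic. A constant is *absolute* if it depends on no parameter of the problem.

## II. BACKGROUND

An MDP has $n$ states, finitely many actions per state and a discount factor $\gamma\in(0,1)$. Policies are deterministic and stationary. A policy $\pi$ has a transition matrix $P^\pi$ and a cost vector $g^\pi$. Let

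$$T^\pi\theta=g^\pi+\gamma P^\pi\theta,\qquad T\theta=\min_\pi T^\pi\theta,\qquad r(\theta)=\theta-T\theta .$$

The Bellman operator $T$ is a $\gamma$-contraction whose fixed point $\theta^*$ is the optimal cost. A policy is optimal exactly when $T^\pi\theta^*=\theta^*$.

### A. $\alpha$-Value Iteration

For $\alpha>0$, $\alpha$-VI is the iteration

$$\theta_{k+1}=\theta_k-\frac1\alpha r(\theta_k).$$

It *converges globally* if $\theta_k\to\theta^*$ for every $\theta_0$. Throughout, we set

$$a=\frac{1-\alpha}{\alpha},\qquad b=\frac\gamma\alpha,\qquad \beta=|a|+b .$$

The iteration map is $\beta$-Lipschitz, and $\beta<1$ exactly when $\alpha>\bar\alpha$ [4, Proposition III.8]. The values $\bar a,\bar b$ at $\alpha=\bar\alpha$ satisfy

$$\bar a+\bar b=1,\qquad 1+\bar a=\frac1{\bar\alpha},\qquad \bar a\bar b=\frac{\gamma(1-\gamma)}{2\bar\alpha^2}.\tag{1}$$

**Assumption II.1.** The optimal policy $\pi^*$ is unique, and all eigenvalues of $P^{\pi^*}$ are real and positive.

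Uniqueness makes $r$ affine near $\theta^*$, so this assumption implies the hypotheses of [4, Proposition III.11]. The local iteration matrix $-aI+bP^{\pi^*}$ has its eigenvalues in $(-a,b-a]$. Hence $\alpha$-VI converges locally for $\alpha>1/2$, and its local rate is below $\gamma$ for $1/(1+\gamma)<\alpha<1$.

### B. Stationary Multistep Methods

**Definition II.2 (stationary method).** A stationary method is a recursion

$$\theta_{k+d}=\sum_{j=0}^{d-1}\big(a_j\theta_{k+j}+b_jT\theta_{k+j}\big),\qquad \sum_{j=0}^{d-1}(a_j+b_j)=1,\tag{2}$$

with real coefficients that may depend on $\gamma$. We require it to be in reduced form, meaning that

$$\mathsf A(\zeta)=\zeta^d-\sum_j a_j\zeta^j\qquad\text{and}\qquad \mathsf B(\zeta)=\gamma\sum_j b_j\zeta^j$$

have no common root. A *trajectory* is any solution of (2), with arbitrary $\theta_0,\dots,\theta_{d-1}$.

Let $Z=\mathsf A/\mathsf B$. In policy evaluation, an eigenvalue $z$ of the transition matrix produces the error modes $\zeta^k$ with $Z(\zeta)=z$. The worst rate over the unit disc is therefore

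$$\rho_{\mathbb D}=\max\{|\zeta|:\ |Z(\zeta)|\le1\}.\tag{3}$$

This description is classical [10]. For $\alpha$-VI, $Z(\zeta)=(\zeta+a)/b$ and $\rho_{\mathbb D}=\beta$.

### C. Stochastic Matrices with Nonnegative Spectrum

For a function $F$ on the unit circle with Fourier coefficients $\hat F_j$, let $\|F\|_W=\sum_{j\in\mathbb Z}|\hat F_j|$. This norm is submultiplicative. With normalized measure on the circle, Cauchy–Schwarz gives

$$\|F\|_W\le|\hat F_0|+2\,\big\|\tfrac{d}{d\phi}F(e^{i\phi})\big\|_{L^2}.\tag{4}$$

Hardy's inequality [3] states that $\sum_{j\ge0}|\hat F_j|/(j+1)\le\pi\|F\|_{L^1}$ if $F$ is analytic near the closed unit disc.

For a matrix $Q$ with $\|Q\|\le1$, put $F[Q]=\sum_{j\ge0}\hat F_jQ^j$. Then $\|F[Q]\|\le\|F\|_W$. The map $F\mapsto F[Q]$ is multiplicative on functions whose coefficients of negative index vanish.

The next lemma is a quantitative relative of the zero–two law [12]. Estimating functions of a matrix in $\|\cdot\|_W$ modulo an annihilating Blaschke product is a known technique [11], [13]. Here we localize it to the left half of the circle, where each Blaschke factor with a nonnegative zero winds no faster than $z$.

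**Lemma II.3.** There is an absolute integer $k_0\ge35$ such that every $n\times n$ stochastic matrix $P$ with real nonnegative eigenvalues satisfies

$$\|P^{k+1}-P^k\|\le 5/3\qquad\text{for all }k\ge n+k_0 .$$

*Proof.* Let $G_0(e^{i\phi})=\max\{0,-\cos\phi\}$. By (4), we can fix a smooth function $G$, compactly supported in the open arc $\{\cos\phi<0\}$, with $\|G-G_0\|_W\le1/100$. Below, $C$ denotes constants that depend only on $G$. We first show that

$$\|(z^kG)[P]\|\le C/(k-n)\qquad\text{for }k>n.\tag{5}$$

By continuity, it suffices to prove this for $Q=tP$ with $0<t<1$. Let $\lambda_1,\dots,\lambda_n\in[0,1)$ be the eigenvalues of $Q$, and set

$$\Lambda=\sum_i\lambda_i,\qquad B(z)=\prod_i\frac{z-\lambda_i}{1-\lambda_iz}.$$

The Cayley–Hamilton theorem gives $B[Q]=0$. On the circle, the argument of the factor with zero $\lambda$ has derivative $1-\lambda h_\lambda(\phi)$, where

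$$h_\lambda(\phi)=\frac{2(\lambda-\cos\phi)}{1-2\lambda\cos\phi+\lambda^2}.$$

Write $B=B_1B_2$, where $B_1$ collects the factors with $\lambda_i>1/2$. Since $\|B_1'\|_{L^1}=\deg B_1\le2\Lambda$, Hardy's inequality applied to $B_1'$ gives $\|B_1\|_W\le1+2\pi\Lambda$. For $\lambda\le1/2$ we have $|h_\lambda|\le4$. Applying (4) to $z^{-\deg B_2}B_2$ thus gives $\|B_2\|_W\le1+8\Lambda$. Hence

$$\|B\|_W\le C(1+\Lambda)^2 .$$

Now let $H=z^kG/B$. For $l\ge1$,

$$\hat H_{-l}=\frac1{2\pi}\int_0^{2\pi}G(e^{i\phi})e^{i\psi(\phi)}\,d\phi,\qquad \psi'=k-n+l+\sum_i\lambda_ih_{\lambda_i}.$$

On the support of $G$, the function $h_\lambda$ has a positive lower bound, and it and each of its derivatives are bounded, all uniformly in $\lambda\in[0,1]$. The same is therefore true of $\psi'/(k-n+l+\Lambda)$. Four integrations by parts give

$$|\hat H_{-l}|\le C(k-n+l+\Lambda)^{-4}.$$

Split $H=H_++H_-$ into its nonnegative and negative frequencies. Since $(BH_+)[Q]=0$,

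$$\|(z^kG)[Q]\|\le\|B\|_W\|H_-\|_W\le\frac{C(1+\Lambda)^2}{(k-n+\Lambda)^3}\le\frac C{k-n}.$$

This proves (5). We can therefore choose $k_0\ge35$ so that

$$\|(z^kG_0)[P]\|\le1/50\qquad\text{for }k\ge n+k_0.\tag{6}$$

Fix such a $k$ and a state $s$. Let $\mu_j$ be row $s$ of $P^j$, and let

$$o_j=\sum_{s'}\min\{\mu_j(s'),\mu_{j+1}(s')\}=1-\tfrac12\|\mu_{j+1}-\mu_j\|_1 .$$

The sequence $o_j$ is nondecreasing. Let $E$ be the set of states where $\mu_k$ exceeds both $\mu_{k-1}$ and $\mu_{k+1}$. Then $\mu_{k\pm1}(E)\le o_k$ and $\mu_k(E)\ge1-2o_k$.

The nonzero Fourier coefficients of $G_0$ are $1/\pi$ at $0$, $-1/4$ at $\pm1$, and $(-1)^{m+1}/(\pi(4m^2-1))$ at $\pm2m$ for $m\ge1$. Those at $\pm2$ are positive, and those with $m\ge2$ have total modulus $1/(3\pi)$. Applying (6) to the indicator of $E$ gives

$$\frac{1-2o_k}\pi-\frac{o_k}2-\frac1{3\pi}\le\frac1{50}.$$

If $o_k<1/6$, the left side exceeds $1/(3\pi)-1/12>1/50$. Thus $o_k\ge1/6$ for every $s$, which is the claim. ∎

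The term $n$ cannot be reduced. A deterministic path into an absorbing state has eigenvalues $0$ and $1$, and $\|P^{k+1}-P^k\|=2$ for all $k\le n-2$.

## III. THE LIMITS OF SPECTRAL ACCELERATION

Our first main result locates the global convergence threshold under Assumption II.1.

**Theorem III.1 (sharp margin).** There is an absolute constant $c>0$ such that the following statements hold for all $\gamma\in(0,1)$ and $n\ge3$.

1. If $\alpha\ge\bar\alpha-c\,\gamma(1-\gamma)\bar\alpha^{\,n}$, then $\alpha$-VI converges globally on every $n$-state MDP in which some optimal policy has a transition matrix with real nonnegative eigenvalues.
2. If $0<\alpha\le\bar\alpha-\gamma(1-\gamma)\bar\alpha^{\,n-2}$, then $\alpha$-VI has an unbounded trajectory on some $n$-state MDP that satisfies Assumption II.1 and has at most two actions per state.

Since $\bar\alpha^{-2}<4$, the two margins agree up to an absolute factor. For $n=500$ and $\gamma=0.4$, the parameters of the experiments in [4], Assumption II.1 lowers the worst-case threshold $0.7$ by a positive amount smaller than $10^{-77}$. We prove the two statements in turn.

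### A. Convergence Below the Contraction Threshold

The following proposition makes no assumption on eigenvalues. Combined with Lemma II.3 and $K=n+k_0$, it proves the first statement of Theorem III.1 with $c=2^{-k_0-11}$.

**Proposition III.2.** Let $P$ be the transition matrix of an optimal policy, and suppose that $\|P^{K+1}-P^K\|\le5/3$ for an integer $K\ge35$. Then $\alpha$-VI converges globally for all

$$\alpha\ge\bar\alpha-2^{-11}\gamma(1-\gamma)\bar\alpha^{K}.$$

*Proof.* We may assume $\alpha\le\bar\alpha$. Then $\alpha>1/2$, $\bar a\le a<1$ and $b\ge\bar b$. Put

$$\varepsilon=a+b-1=2(\bar\alpha-\alpha)/\alpha .$$

By (1), $ab\ge\gamma(1-\gamma)/2$. Consequently,

$$0\le\varepsilon\le2^{-8}ab\,\bar\alpha^K,\qquad 1-a^2-b=ab-(1+a)\varepsilon\ge ab/2.\tag{7}$$

In particular, $b<1$. Define

$$\vartheta=\frac b{1-a^2},\qquad X=\frac{ab}{1-a^2-b}.$$

Equations (1) and (7) give

$$\vartheta\ge\bar\alpha\ge\frac1{1+a},\qquad X=\vartheta(X+a),\qquad 0\le X-1\le\frac{4\varepsilon}{ab}.\tag{8}$$

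*Step 1: a backward trajectory.* The errors $e_k=\theta_k-\theta^*$ satisfy $e_{k+1}+ae_k=(T\theta_k-\theta^*)/\alpha$. Contractivity and comparison with the optimal policy give

$$-b\|e_k\|\mathbf 1\le e_{k+1}+ae_k\le bPe_k .$$

Suppose that $e_k\not\to0$. If the errors are bounded, choose $k_i\to\infty$ along which $\|e_k\|$ tends to its limit superior. Otherwise, choose times $k_i$ at which $\|e_k\|$ reaches a new maximum. Along a subsequence, $e_{k_i-t}/\|e_{k_i}\|$ converges to a vector $x_t$ for every $t\ge0$. We have $\|x_t\|\le1$ and $\|x_0\|=1$. The vectors $y_{t+1}=(x_t+ax_{t+1})/b$ satisfy

$$-\mathbf 1\le y_t\le Px_t\le\mathbf 1\qquad(t\ge1).\tag{9}$$

If $x_0(s)=-1$, then (9) gives $x_1(s)\ge(1-b)/a=1-\varepsilon/a$. After dropping the first term of the sequence if necessary, we may therefore fix a state $s$ with

$$x_0(s)\ge1-\varepsilon/a.\tag{10}$$

*Step 2: a scalar recursion.* The definition of $y_t$ gives $x_t=b(y_{t+1}-ay_{t+2})+a^2x_{t+2}$. Iterating,

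$$x_t=\vartheta\sum_{j\ge0}(1-a^2)a^{2j}\,(y_{t+1+2j}-a\,y_{t+2+2j}).\tag{11}$$

Let $S_k$ be the $k$-th partial sum of independent random variables that equal $j\ge0$ with probability $(1-a^2)a^{2j}$. Let $\tau_k=k+2S_k$. Set $u_{-1}=x_0(s)$ and, for $k\ge0$,

$$u_k=\mathbb E\,(P^ky_{\tau_{k+1}})(s),\qquad v_k=\mathbb E\,(P^ky_{\tau_{k+1}+1})(s).$$

These numbers lie in $[-1,1]$. By (9) and (11),

$$u_{k-1}\le\mathbb E\,(P^kx_{\tau_k})(s)=\vartheta(u_k-av_k).$$

The nonnegative numbers $D_k=X-u_k$ therefore satisfy

$$D_{k-1}\ge\vartheta\big(D_k+a(1+v_k)\big)\ge\vartheta D_k\qquad(k\ge0).\tag{12}$$

*Step 3: a loss after $K$ transitions.* For $m\ge1$, the negative binomial formula gives

$$\frac{\Pr(S_{m+1}=j)}{\Pr(S_m=j)}=\frac{(1-a^2)(j+m)}m .$$

Under the law of $S_m$, this ratio has mean $1$ and variance $a^2/m$. The laws of $S_m$ and $S_{m+1}$ are thus at $\ell_1$-distance at most $m^{-1/2}$.

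For $k\ge K$, it follows that the laws of $\tau_{k+2}$ and $\tau_{k+1}+1$ are at $\ell_1$-distance at most $1/6$. Also $\|P^{k+1}-P^k\|\le5/3$. Hence $u_{k+1}-v_k\le11/6$, and so

$$1+v_k\ge1/6-D_{k+1}.$$

By (12) and $\vartheta\ge1/2$, we have $D_{k+1}\le4D_{k-1}$. Substituting both bounds into (12) and using $1/\vartheta\le1+a$, we obtain

$$(1+5a)D_{k-1}\ge D_k+a/6\qquad(k\ge K).$$

Thus $D=\inf_{k\ge K-1}D_k$ satisfies $(1+5a)D\ge D+a/6$, which means $D\ge1/30$. Applying (12) $K$ times gives $D_{-1}\ge\bar\alpha^K/30$.

On the other hand, (7), (8) and (10) give

$$D_{-1}\le\frac{4\varepsilon}{ab}+\frac\varepsilon a\le\frac5{256}\,\bar\alpha^K<\frac{\bar\alpha^K}{30}.$$

This contradiction shows that $e_k\to0$. ∎

### B. A Matching Divergent Example

In the following example, the optimal policy walks down a path, along which an alternating error is amplified. A suboptimal action feeds the negative half of the oscillation back into the path.

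*Proof of Theorem III.1, second statement.* The states are $0,\dots,n-1$. State $0$ is absorbing and has cost zero. Each state $j\ge1$ has two actions.

- The first has cost zero. It stays at $j$ with probability $\lambda\in(0,1)$ and otherwise moves to $j-1$.
- The second has cost one. It moves to the state $J(j)\in\{n-2,n-1\}$ whose parity is opposite to that of $j$.

Then $\theta^*=0$, and the unique optimal policy always takes the first action. Its eigenvalues are $1$ and $\lambda$, so Assumption II.1 holds.

Define the increasing sequences $p_j=1-\bar\alpha^j$ and $q_j=1-\bar a\bar\alpha^j$. By (1), for $j\ge1$,

$$p_j=\bar aq_j+\bar bp_{j-1},\qquad q_j=\bar ap_j+\bar b .$$

Let $h=1/\alpha-1/\bar\alpha$, so that $a=\bar a+h$ and $b=\bar b+\gamma h$. The hypothesis on $\alpha$ gives

$$h>(\bar\alpha-\alpha)/\bar\alpha^2\ge2\bar a\bar b\,\bar\alpha^{n-2}.$$

Moreover, $p_j+\gamma q_{n-2}\ge p_1+\gamma q_1=(1+\gamma^2)/2$. It follows that

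$$ap_j+bq_{n-2}-q_j=h(p_j+\gamma q_{n-2})-\bar a\bar b\,\bar\alpha^{n-2}>0 .$$

We also have $aq_j+bp_{j-1}>p_j$. We can therefore fix a small $\lambda<a/b$ and a number $\rho>1$ such that, for $1\le j\le n-1$,

$$(a-b\lambda)q_j+b(1-\lambda)p_{j-1}\ge\rho p_j,\qquad ap_j+bq_{n-2}\ge\rho q_j.\tag{13}$$

Take $\theta_0(0)=0$, so that $\theta_k(0)=0$ for all $k$. Put $w_k(j)=(-1)^{k+j}\theta_k(j)$. For $j\ge1$, the new value $w_{k+1}(j)$ is one of

$$(a-b\lambda)w_k(j)+b(1-\lambda)w_k(j-1),\qquad aw_k(j)+bw_k(J(j))+\frac{(-1)^{k+1+j}}\alpha .$$

It is the smaller of the two when $k+1+j$ is even, and the larger otherwise.

Suppose that, for some $\Theta_k>0$ and all $j\ge1$,

$$w_k(j)\ge\begin{cases}\Theta_kp_j,&k+j\text{ even},\\ \Theta_kq_j,&k+j\text{ odd}.\end{cases}\tag{14}$$

If $k+1+j$ is even, both candidates are at least $\rho\Theta_kp_j$. This follows from (13), $p_0=0$ and $p_{J(j)}\ge p_{j-1}$. If $k+1+j$ is odd, the second candidate is at least $\rho\Theta_kq_j-1/\alpha$.

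Thus (14) holds at time $k+1$ with $\Theta_{k+1}=\rho\Theta_k-1/(\alpha q_1)$. Choosing $\theta_0$ so that (14) holds with a sufficiently large $\Theta_0$ gives $\Theta_k\to\infty$. ∎

### C. Real Spectrum for Every Policy

The preceding example leaves the spectra of suboptimal policies unrestricted. The next theorem shows that restricting them does not improve any guarantee for $\alpha$-VI that is uniform in $n$. Its lower bound applies to every stationary method.

**Theorem III.3 (two policies suffice).** Fix $\gamma\in(0,1)$, a stationary method, $\delta\in(0,1)$ and $0<\rho_0<\rho_{\mathbb D}$. There are $\rho>\rho_0$ and a finite MDP, with two actions in one state and one action in every other state, that have the following properties.

1. Each of the two transition matrices has a simple eigenvalue $1$, and all its other eigenvalues lie in $(0,\delta)$.
2. If all costs are zero, so that $\theta^*=0$ and both policies are optimal, the method has a trajectory for which $\rho^{-k}\theta_k$ is periodic and never zero. Every positive multiple of it is also a trajectory.
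3. Suppose that $\rho_0\ge1$, that the second action has cost one and that all other costs are zero. Then Assumption II.1 holds, and the method has a trajectory with $\|\theta_k-\theta^*\|\ge\rho^k$ for all $k$.

With one binary decision, (2) is a linear system with a scalar piecewise linear feedback. Such systems can oscillate although their linear regimes are stable, as in counterexamples to the discrete-time Kalman conjecture [7]. Our task is to produce this behavior with stochastic matrices and real spectra, at nearly the rate $\rho_{\mathbb D}$. The following lemma provides the required freedom. Its last step uses the rank-one eigenvalue shift familiar from PageRank [2], [6].

**Lemma III.4.** Let $\mathcal Z\subset\mathbb C\setminus\{1\}$ be finite and closed under conjugation. Let $z_*\in\mathcal Z$ be nonreal with $|z_*|<1$, and let $\sigma\in\mathbb R\setminus\{1\}$ and $\delta\in(0,1)$. There are a coordinate vector $f$ and stochastic matrices $P_1$ and $P_2=P_1+f\xi^\top$ with the spectral property in Theorem III.3(1), such that

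$$\xi^\top(zI-P_1)^{-1}f=\begin{cases}\sigma,&z\in\{z_*,\bar z_*\},\\0,&z\in\mathcal Z\setminus\{z_*,\bar z_*\}.\end{cases}\tag{15}$$

In particular, these inverses exist.

*Proof.* Fix $r_0\in(|z_*|,1)$. Decrease $\delta$ so that $|z_*|+\delta<r_0-\delta$ and $r_0+4\delta\le1$.

*Step 1: interpolation with real zeros and poles.* Let $\chi$ be a monic polynomial with $L\ge|\mathcal Z|$ simple roots, all in $(0,\delta)\setminus\mathcal Z$. Choose $w\in\mathbb C$ with $e^w=1-\sigma$. For an integer $M\ge1$, let $q_M$ be the polynomial of degree less than $|\mathcal Z|$ that equals

$$M(e^{w/M}-1)\chi(z_*)$$

at $z_*$, takes the conjugate value at $\bar z_*$, and vanishes on the rest of $\mathcal Z$. Its coefficients are real. The rational function

$$R=\Big(1+\frac{q_M}{M\chi}\Big)^M$$

equals $1-\sigma$ at $z_*$ and $\bar z_*$, and equals $1$ on the rest of $\mathcal Z$.

The numbers $M(e^{w/M}-1)$ are bounded. Lagrange's formula therefore gives

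$$\Big|\frac{q_M(z)}{\chi(z)}\Big|\le C\Big(\frac{|z_*|+\delta}{r_0-\delta}\Big)^L\qquad\text{for }|z|=r_0,$$

with $C$ independent of $L$ and $M$. Since $|R-1|\le e^{|q_M/\chi|}-1$, we can fix $L$ and $\chi$ so that, for every $M$,

$$|R(z)-1|\le\delta^2/2\qquad\text{for }|z|=r_0.\tag{16}$$

As $M\to\infty$, the real monic polynomial $\chi+q_M/M$ tends to $\chi$. Fix $M$ so large that it also has $L$ roots in $(0,\delta)$. With $N=LM$, we then have

$$R(z)=\prod_{i=1}^N\frac{z-\mu_i}{z-\lambda_i},\qquad\lambda_i,\mu_i\in(0,\delta),\quad\lambda_i\notin\mathcal Z .$$

*Step 2: a small coefficient vector.* Put $r_1=r_0+2\delta$ and

$$x_j(z)=\frac{r_1^{\,j-1}}{\prod_{i\le j}(z-\lambda_i)}\qquad(1\le j\le N).$$

These functions form a basis of the strictly proper rational functions with denominator $\prod_{i\le N}(z-\lambda_i)$. Hence $1-R=\sum_{j=1}^N\xi_jx_j$ with real $\xi_j$, and

$$\xi_jr_1^{\,j-1}=\frac1{2\pi i}\oint_{|z|=r_0}(1-R(z))\prod_{m<j}(z-\lambda_m)\,dz .$$

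Indeed, the terms of index below $j$ become polynomials. Those of index above $j$ have all their poles inside the contour and are $O(z^{-2})$ at infinity. By (16),

$$\sum_{j=1}^N|\xi_j|\le\frac{\delta^2}2\sum_{j\ge0}\Big(\frac{r_0+\delta}{r_1}\Big)^j\le\frac\delta2 .$$

Set $\xi_0=-\sum_{j\ge1}\xi_j$. Then $\xi^\top\mathbf 1=0$ and $\|\xi\|_1\le\delta$. Choose a vector $\nu\ge|\xi|$ with $\nu^\top\mathbf 1=\delta$.

*Step 3: the matrices.* On the states $0,\dots,N$, define a lower triangular matrix $S$ as follows. Set $S_{jj}=\lambda_j$ for $j\ge1$ and $S_{j,j-1}=r_1$ for $j\ge2$. Choose column $0$ so that every row sums to $1-\delta$, and set all other entries to zero. Since $r_0+4\delta\le1$, this matrix is nonnegative.

Let $f$ be the coordinate vector of state $1$. Both

$$P_1=S+\mathbf 1\nu^\top\qquad\text{and}\qquad P_2=P_1+f\xi^\top$$

are stochastic. The matrices $P_1$ and $S$ induce the same map on the quotient by the span of $\mathbf 1$. Thus $P_1$ has eigenvalues $1,\lambda_1,\dots,\lambda_N$, none of which lies in $\mathcal Z$.

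The vector $x=(0,x_1(z),\dots,x_N(z))^\top$ solves $(zI-S)x=f$. It therefore differs from $(zI-P_1)^{-1}f$ by a multiple of $\mathbf 1$. Consequently,

$$\xi^\top(zI-P_1)^{-1}f=1-R(z),$$

which proves (15). Finally, the determinant formula for a rank-one update gives

$$\det(zI-P_2)=R(z)\det(zI-P_1)=(z-1)\prod_i(z-\mu_i).\qquad∎$$

*Proof of Theorem III.3.* By (3) and the open mapping theorem, the open set

$$\Omega=\{\zeta:\ |\zeta|>\rho_0,\ |Z(\zeta)|<1\}$$

is nonempty. Take a sufficiently large odd prime $p>d$ and let $\omega=e^{2\pi i/p}$. Then, for some $l\not\equiv0\pmod p$, we have $\rho\omega^l\in\Omega$ for an open interval of values $\rho>0$.

At infinity, $Z(\zeta)$ is asymptotic to a nonzero multiple of $\zeta^m$ with $1\le m\le d<p$. The $p$ rational functions $\rho\mapsto Z(\rho\omega^j)$ are thus nonconstant and pairwise different. We can fix $\rho$ in the interval so that the numbers

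$$z_j=Z(\rho\omega^j),\qquad j\in\mathbb Z/p\mathbb Z,$$

are finite, distinct and different from $1$. Since $z_{-j}=\bar z_j$, the number $z_l$ is nonreal.

Let $y_k=\cos(2\pi lk/p)$. This sequence takes both signs and, as $p$ is odd, never vanishes. Expand

$$u_k=\min\{0,y_k\}=\sum_j\hat u_j\omega^{jk}.$$

Since $u_{-k}=u_k$ and $y_k^2$ has mean $1/2$,

$$\hat u_l=\hat u_{-l}=\frac1p\sum_{0\le k<p,\ y_k<0}y_k^2\in(0,\tfrac12).$$

Apply Lemma III.4 with $\mathcal Z=\{z_j\}$, $z_*=z_l$ and $\sigma=1/(2\hat u_l)>1$. The matrices $P_1,P_2$ differ in one row, so they define an MDP of the required form. This proves the first property.

With zero costs, $T\theta=\gamma\big(P_1\theta+f\min\{0,\xi^\top\theta\}\big)$. Consider the real vectors

$$\theta^\circ_k=\sum_j\hat u_j(\rho\omega^j)^k(z_jI-P_1)^{-1}f.\tag{17}$$

By (15), $\xi^\top\theta_k^\circ=\rho^ky_k\ne0$. Therefore

$$T\theta_k^\circ=\gamma\big(P_1\theta_k^\circ+\rho^ku_kf\big)=\gamma\sum_j\hat u_j(\rho\omega^j)^k\,z_j\,(z_jI-P_1)^{-1}f .$$

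Since $\mathsf A(\rho\omega^j)=z_j\mathsf B(\rho\omega^j)$, equation (2) holds term by term. The sequence $\rho^{-k}\theta_k^\circ$ is periodic and never zero, and $T$ is positively homogeneous. This proves the second property.

Now give the second action cost one. Then $\theta^*=0$, only the first policy is optimal, and

$$T\theta=\gamma P_1\theta+f\min\{0,\,1+\gamma\xi^\top\theta\}.$$

Let $\pi_k$ be the first policy when $y_k>0$ and the second when $y_k<0$. Replacing each $T\theta_k$ in (2) by $T^{\pi_k}\theta_k$ gives a $p$-periodic affine recursion, whose homogeneous part is solved by (17).

Every affine map of a finite-dimensional space has an orbit of at most polynomial growth. To see this, split off the generalized eigenspace of the eigenvalue $1$ and start at the fixed point on its invariant complement. Applying this to the period map gives a solution $\tilde\theta_k$ of the affine recursion with at most polynomial growth.

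Set $\theta_k=\tilde\theta_k+t\theta_k^\circ$. Since $\rho>1$ and $\min_k|y_k|>0$, a sufficiently large $t$ makes $1+\gamma\xi^\top\theta_k$ have the sign of $y_k$ for every $k$. Then $\pi_k$ is greedy at $\theta_k$, so $\theta_k$ is a trajectory of (2). Increasing $t$ if necessary gives $\|\theta_k\|\ge\rho^k$ for all $k$. ∎

To state the consequences, let $\mathcal C$ be the class of finite MDPs with discount factor $\gamma$ and exactly two policies, both with real positive spectrum. The *worst-case rate* of a method on $\mathcal C$ is the supremum of $\limsup_k\|\theta_k-\theta^*\|^{1/k}$ over these MDPs and all trajectories.

We also consider the two iterations of [5], with the parameters chosen there for policy evaluation and without safeguards. Writing $\eta=\sqrt{1-\gamma^2}$, the momentum iteration is

$$\theta_{k+1}=(1+m)T\theta_k-m\theta_{k-1},\qquad m=\frac{1-\eta}{1+\eta},\tag{18}$$

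and the Nesterov iteration is

$$v_{k+1}=\frac{\gamma\theta_k+T\theta_k}{1+\gamma},\qquad\theta_{k+1}=(1+m)v_{k+1}-mv_k,\qquad m=\frac{1-\eta}\gamma.\tag{19}$$

**Corollary III.5.**

1. For every $\alpha>0$, the worst-case rate of $\alpha$-VI on $\mathcal C$ is exactly $\beta$. For every $\alpha<\bar\alpha$, it has an unbounded trajectory on a member of $\mathcal C$ with a unique optimal policy.
2. Every stationary method other than VI has a worst-case rate on $\mathcal C$ strictly greater than $\gamma$.
3. Iteration (18) for $\gamma>1/\sqrt2$, and iteration (19) for $\gamma>\sqrt3/2$, each have an unbounded trajectory on a member of $\mathcal C$ with a unique optimal policy.

*Proof.* By Theorem III.3, the worst-case rate is at least $\rho_{\mathbb D}$. If $\rho_{\mathbb D}>1$, divergence occurs with a unique optimal policy. The first statement follows because $\alpha$-VI is $\beta$-Lipschitz and has $\rho_{\mathbb D}=\beta$.

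For the second statement, we recall the classical argument that the basic iteration is optimal for a disc (compare [10]). Suppose that $\rho_{\mathbb D}\le\gamma$. Then $F(w)=1/Z(\gamma/w)$ maps the open unit disc analytically into itself, with $F(0)=0$. The normalization in (2) gives $Z(1)=1/\gamma$, so $F(\gamma)=\gamma$. By the Schwarz lemma, $F(w)=w$. Thus $Z(\zeta)=\zeta/\gamma$, and the only method in reduced form with this $Z$ is VI.

For the third statement, it suffices to find a point of the unit circle where $|Z|<1$. For (18),

$$Z(\zeta)=\frac{\zeta^2+m}{\gamma(1+m)\zeta},\qquad |Z(i)|=\frac\eta\gamma,$$

and $\eta/\gamma<1$ when $\gamma>1/\sqrt2$. Eliminating $v_k$ from (19) gives a stationary method with

$$\frac1{1+Z(\zeta)}=\frac\gamma{1+\gamma}\cdot\frac{(1+m)\zeta-m}{\zeta^2}.$$

Its trajectories solve (19) from $k=1$ on. We have $|Z|<1$ exactly when the displayed quantity has real part greater than $1/2$. At $\zeta=e^{i\pi/3}$, this condition is $2\gamma m>1$, that is, $\gamma>\sqrt3/2$. ∎

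The smoothness hypothesis of [4, Proposition III.11] is therefore essential. For $1/(1+\gamma)<\alpha<1$, it yields a local rate below $\gamma$. With a single tie between two optimal actions, the local rate can be arbitrarily close to $\beta>\gamma$, although both policies have real positive spectrum.

Likewise, the norm in the kappa condition of [4, Theorem II.6] cannot be replaced by the spectral radius. For $1/2<\alpha<\bar\alpha$, Theorem III.3(2) gives an unstable solution at which both matrices $I-\alpha^{-1}(I-\gamma P_i)$ have spectral radius less than one.

## IV. CONCLUSIONS & FUTURE WORK

A real positive spectrum at the optimal policy lowers the worst-case global convergence threshold of $\alpha$-VI by $\Theta(\gamma(1-\gamma)\bar\alpha^{\,n})$ for $n\ge3$ states. When the number of states is unrestricted, the threshold $\bar\alpha$ remains sharp even with two policies that both have real positive spectrum. If ties are allowed, so does the rate $\beta$. A margin that does not shrink with $n$ requires other information, such as the norm estimate in Proposition III.2.

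The constant in Theorem III.1 and the number of states in Theorem III.3 have not been optimized. We leave open the exact dependence on $n$ when every policy has real positive spectrum. Our two-policy construction does not impose reversibility and does not control the spectra of randomized policies. For multistep methods, it chooses all $d$ initial vectors, and it does not cover adaptive coefficients or safeguards. It would be useful to know which of these additional restrictions or mechanisms permit acceleration for the control problem.

## REFERENCES

[1] M. Akian, S. Gaubert, Z. Qu, and O. Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. *SIAM J. Matrix Anal. Appl.*, 43, 2022.

[2] A. Brauer. Limits for the characteristic roots of a matrix. IV: Applications to stochastic matrices. *Duke Math. J.*, 19, 1952.

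[3] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[4] M. Gargiani, A. Zanelli, D. Liao-McPherson, T. Summers, and J. Lygeros. Dynamic programming through the lens of semismooth Newton-type methods (extended version). arXiv:2203.08678, 2022.

[5] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963, 2019.

[6] T. Haveliwala and S. Kamvar. The second eigenvalue of the Google matrix. Technical report, Stanford University, 2003.

[7] W. P. Heath, J. Carrasco, and M. de la Sen. Second-order counterexamples to the discrete-time Kalman conjecture. *Automatica*, 60, 2015.

[8] H. J. Kushner and A. J. Kleinman. Accelerated procedures for the solution of discrete Markov control problems. *IEEE Trans. Automat. Control*, 16, 1971.

[9] D. Lee. Spectral analysis of heavy-ball Q-value iteration. arXiv:2607.22627, 2026.

[10] W. Niethammer and R. S. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numer. Math.*, 41, 1983.

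[11] N. K. Nikolski. Condition numbers of large matrices and analytic capacities. *St. Petersburg Math. J.*, 17, 2006.

[12] D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.*, 41, 1970.

[13] O. Szehr, D. Reeb, and M. M. Wolf. Spectral convergence bounds for classical and quantum Markov processes. *Comm. Math. Phys.*, 333, 2015.
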